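# Cryo-EM Beyond the Projection Approximation: Image Distributions Identify Nondegenerate Molecules Under Full Multiple Scattering

Claude

*Autonomous unpublished manuscript*

**We prove a recovery guarantee for single-particle cryo-EM with unknown poses in which electrons obey the full Schrödinger equation at one energy. No weak-scattering assumption is made. The microscope is coherent, has a hard aperture and positive spherical aberration, and records the exact positions of Poisson-distributed electrons. Among real, bounded, compactly supported potentials, the distribution of these records determines every nondegenerate one up to a rotation and a translation, so it also determines its hand. The distributions of the poses, aberrations, and doses may be unknown and may differ between data and simulator, provided that the viewing directions have densities. Nondegeneracy is an explicit condition. It holds for every nonzero voxel or B-spline map, for every molecule of two or more non-overlapping atoms, and, at almost every scattering strength, for two or more overlapping radial atoms of nonzero integral. The proof replaces common lines with an invariant that survives multiple scattering: the growth of the scattering amplitude at complex angles. The result concerns uniqueness and gives no stability estimate.**

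CryoGAN [1] reconstructs a molecule by adjusting a volume until its simulated images have the same distribution as the measured ones. This principle needs only a simulator, and its authors expect it to benefit from increasingly faithful physics, including Poisson noise. Its guarantee, however, is stated for straight-line projections.

Real electrons diffract inside the specimen and scatter more than once, and the detector measures a squared modulus. The image is then a nonlinear function of the molecule, and the Fourier-slice theorem fails. Two images no longer share a common line, nor the common arc that remains under single scattering.

With *known* poses and phases, it has been known since 1988 that multiply scattered waves determine the potential [4–6]. Those proofs superpose waves from many directions in one frame attached to the object, which is the frame that cryo-EM lacks. With *unknown* poses, uniqueness results exist for projections [1, 2, 11] and for the first Born approximation [3]. To our knowledge, none covers multiple scattering. It was therefore not known whether two different molecules could produce the same data under the exact wave equation.

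We show that they cannot, under the assumptions above, unless both belong to a narrow degenerate class.

## RESULTS

### The Recovery Guarantee

Throughout, a *potential* is a real, bounded, compactly supported function on $\mathbb R^3$. Let $V$ be the true potential, assumed nondegenerate, and let $W$ be any potential placed in the simulator. Each particle has its own random orientation, 3D position, defocus, astigmatism, envelope, positive spherical aberration, and dose. These parameters may be dependent, and their laws in the data and in the simulator need not agree. We ask only that the viewing directions have densities.

Theorem 1 states that, if the electron records of $V$ and $W$ have the same distribution, then $W$ is a rotated and translated copy of $V$. The law of the imaging parameters is also recovered, up to that motion and the symmetries of $V$. If $W$ is not such a copy, then the two laws of noiseless images are mutually singular.

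The dose and the detector window may be arbitrarily small, and the scattering arbitrarily strong. As a consequence, distribution matching with the exact simulator is consistent over compact model classes that contain the truth (Corollary 2).

### Molecules That Are Covered

A potential is degenerate only if two things happen together. First, its scattered waves continue analytically through the whole molecule, up to one point. Second, its backscattering amplitudes about that point fill no open region of the complex plane. Radial potentials are an example. Theorem 7 shows that the following are nondegenerate:

- every nonzero map built from voxels or tensor-product B-splines on a cubic grid;
- every potential supported in finitely many disjoint closed balls and nonzero in at least two;
- almost every element of a finite-dimensional space that contains one nondegenerate example, even one that is nondegenerate only in the Born approximation.

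The last item covers almost every multiple of a sum of overlapping radial atoms, when at least two distinct centers carry a nonzero integral. No asymmetry is required, so dihedral and icosahedral particles are included.

### How the Poses Are Eliminated

One noiseless image determines the scattering amplitude of its particle, including the phase (Proposition 3). This amplitude extends to complex outgoing directions, where it grows exponentially. By a Liouville argument, the growth rate does not depend on the incident direction (Lemma 5). It is thus a signature that moves rigidly with the molecule.

If two molecules shared a set of views of positive measure, then the motion that aligns them could be chosen locally as an analytic function of the view. We continue this function to *complex* views. Unless it is constant, the signature is invariant under complex rotations, which is very restrictive. Reciprocity settles the remaining nondegenerate cases (Theorem 6). All views are then aligned by one motion, and the known-pose theorem applies.

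## DISCUSSION

Within this model, multiple scattering creates no new ambiguity for nondegenerate molecules, and the mirror ambiguity of the projection model disappears. A wrong volume also cannot be compensated by a wrong pose density or by wrong aberrations. This supports the use of a wave-optical simulator in distribution matching, with the nuisance distributions learned together with the volume.

### Roadmap for Future Work

We do not know whether the nondegeneracy assumption can be removed. The proof also relies on analytic continuation, so it yields no rate of convergence and no practical method of pose estimation. Finally, the model omits pixelation, partial coherence, inelastic scattering, and the solvent.

## References

[1] H. Gupta, M. T. McCann, L. Donati, and M. Unser, "CryoGAN: A new reconstruction paradigm for single-particle cryo-EM via deep adversarial learning," bioRxiv, 2020.

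[2] V. M. Panaretos, "On random tomography with unobservable projection angles," *Ann. Statist.*, vol. 37, 2009.

[3] P. Kurlberg and G. Zickert, "Formal uniqueness in Ewald sphere corrected single particle analysis," arXiv:2104.05371, 2021.

[4] R. G. Novikov, "Multidimensional inverse spectral problem for the equation $-\Delta\psi+(v(x)-Eu(x))\psi=0$," *Funct. Anal. Appl.*, vol. 22, 1988.

[5] A. I. Nachman, "Reconstructions from boundary measurements," *Ann. of Math.*, vol. 128, 1988.

[6] A. G. Ramm, "Recovery of the potential from fixed-energy scattering data," *Inverse Problems*, vol. 4, 1988.

[7] D. Colton and R. Kress, *Inverse Acoustic and Electromagnetic Scattering Theory*. Springer, 2013.

[8] D. Fanelli and O. Öktem, "Electron tomography: A short overview with an emphasis on the absorption potential model for the forward problem," *Inverse Problems*, vol. 24, 2008.

[9] M. Quellmalz, P. Elbau, O. Scherzer, and G. Steidl, "Motion detection in diffraction tomography by common circle methods," *Math. Comp.*, vol. 93, 2024.

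[10] D. Giannakis, P. Schwander, and A. Ourmazd, "The symmetries of image formation by scattering. I. Theoretical framework," arXiv:1009.5035.

[11] A. Balanov, T. Bendory, D. Edidin, J. Katz, S. Kreymer, and N. Sharon, "Provable method of moments for cryo-EM," arXiv:2610.17892, 2026.

[12] S. Kusiak and J. Sylvester, "The scattering support," *Comm. Pure Appl. Math.*, vol. 56, 2003.

[13] P. Lelong and L. Gruman, *Entire Functions of Several Complex Variables*. Springer, 1986.

[14] M. Ikehata, "Reconstruction of a source domain from the Cauchy data," *Inverse Problems*, vol. 15, 1999.

[15] E. Blåsten, L. Päivärinta, and J. Sylvester, "Corners always scatter," *Comm. Math. Phys.*, vol. 331, 2014.

[16] S. Maretzke, "A uniqueness result for propagation-based phase contrast imaging from a single measurement," *Inverse Problems*, vol. 31, 2015.

[17] G. Last and M. Penrose, *Lectures on the Poisson Process*. Cambridge University Press, 2017.

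[18] C.-C. Yang and H.-X. Yi, *Uniqueness Theory of Meromorphic Functions*. Kluwer, 2003.

[19] M. Klimek, *Pluripotential Theory*. Oxford University Press, 1991.

[20] E. Bierstone and P. D. Milman, "Semianalytic and subanalytic sets," *Publ. Math. IHÉS*, vol. 67, 1988.

[21] T. Ransford, *Potential Theory in the Complex Plane*. Cambridge University Press, 1995.

[22] B. Simon, *Trace Ideals and Their Applications*. AMS, 2005.

## ONLINE METHODS

### Image Formation Model With Multiple Scattering

Fix a wavenumber $k>0$. For an incident direction $\theta\in S^2$, let $e_\theta(x)=e^{ik\theta\cdot x}$. The electron wave solves $(\Delta+k^2)u=Vu$, with $u-e_\theta$ outgoing. Equivalently,

$$u(\cdot,\theta)=(\mathrm{Id}+GV)^{-1}e_\theta, \tag{1}$$

where $G$ is the convolution with $e^{ik|x|}/(4\pi|x|)$ on $L^2$ of a ball that contains the support of $V$. The inverse exists by Rellich's lemma and unique continuation [7]. The scattering amplitude is

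$$A_V(\omega,\theta)=-\frac1{4\pi}\int e^{-ik\omega\cdot x}\,V(x)\,u(x,\theta)\,\mathrm dx. \tag{2}$$

Replacing $u$ by $e_\theta$ gives the *Born amplitude* $-\hat V(k(\omega-\theta))/(4\pi)$.

A *motion* $g=(Q,t)$ is a map $x\mapsto Qx+t$ with $Q\in SO(3)$; reflections are excluded. With $gV=V\circ g^{-1}$, we have $A_{gV}=gA_V$, where

$$(gA)(\omega,\theta)=e^{-ik(\omega-\theta)\cdot t}A(Q^{-1}\omega,Q^{-1}\theta). \tag{3}$$

The beam travels along $e=(0,0,1)$. The imaging parameters are $\varphi=(g,P,d)$, where

- $g=(Q,t)$ is the pose, with *viewing direction* $Q^{-1}e$;
- $d>0$ is the dose;
- $P(\xi)=-b_0|\xi|^2-i(\xi\cdot Z\xi+c|\xi|^4)$ is the lens polynomial on $\mathbb R^2$. Here, $b_0\ge0$ gives the envelope, the real symmetric matrix $Z$ gives the defocus and astigmatism, and $c>0$ gives the spherical aberration.

Let $D=\{|\xi|<\kappa\}$ be the aperture, with $0<\kappa<k$. Put $\omega(\xi)=(\xi,\sqrt{k^2-|\xi|^2})/k$ and $a=A_{gV}(\cdot,e)$. The lens filters the plane-wave expansion of the scattered wave (cf. [8]). The noiseless image is

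$$I_{V,\varphi}(r)=d\,\Big|1+\int_D f(\xi)e^{i\xi\cdot r}\,\mathrm d\xi\Big|^2,\qquad f(\xi)=\frac{i\,e^{P(\xi)}\,a(\omega(\xi))}{2\pi\sqrt{k^2-|\xi|^2}}. \tag{4}$$

Given $\varphi$, the *record* is a Poisson point process of intensity $I_{V,\varphi}$ on a bounded, nonempty, open window $\Omega\subset\mathbb R^2$.

### Mathematical Framework

On $\mathbb C^3$, the dot product is bilinear and $|\cdot|$ is the Hermitian norm. The complex sphere $\Sigma=\{\omega\in\mathbb C^3:\omega\cdot\omega=1\}$ is connected. A holomorphic function on $\Sigma$ that vanishes on an open part of $S^2$ vanishes everywhere.

We call *amplitude* any holomorphic function $A$ on $\Sigma\times\Sigma$ such that, for some $C$ and $\rho$,

$$A(\omega,\theta)=A(-\theta,-\omega),\qquad |A(\omega,\theta)|\le Ce^{\rho(|\omega|+|\theta|)}. \tag{5}$$

The first identity is reciprocity. The function $A_V$ is an amplitude because $V(\mathrm{Id}+GV)^{-1}$ is a bounded operator, independent of $\theta$, and symmetric for the bilinear pairing. Born amplitudes are amplitudes too, and motions preserve (5).

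The known-pose theorem [4–6] states that, for any two potentials and one fixed $k>0$,

$$A_V=A_W\ \text{ on }S^2\times S^2\quad\Longrightarrow\quad V=W. \tag{6}$$

Let $\Pi_\ell$ be the projection of $L^2(S^2)$ onto the spherical harmonics of degree $\ell$.

**Definition.** An amplitude $A$ is *degenerate* if there is a center $x_0\in\mathbb R^3$ at which $\tilde A(\omega,\theta)=e^{ik(\omega-\theta)\cdot x_0}A(\omega,\theta)$ satisfies both of the following:

- **(D1)** $\big(\ell!\,\max_{\theta\in S^2}\|\Pi_\ell\tilde A(\cdot,\theta)\|_{L^2}\big)^{1/\ell}\to0$ as $\ell\to\infty$;
- **(D2)** the set $\{\tilde A(-\theta,\theta):\theta\in S^2\}\subset\mathbb C$ has empty interior.

A potential $V$ is degenerate if $A_V$ is. The notion is invariant under motions. By Sard's theorem, (D2) fails exactly when $\theta\mapsto\tilde A(-\theta,\theta)$ has real rank two somewhere. By analyticity, it then has rank two on a dense open set.

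### Related Works

#### Unknown Poses in Linear Models

The guarantee in [1] builds on [2] and concerns projections, up to rotation and reflection. Generic recovery from three moments of uniformly oriented projections is proved in [11], for a spherical-shell model. The closest work is that of Kurlberg and Zickert [3]. In the Born approximation, they recover a generic object with its hand, given a dense set of orientations and a known common height of the particles. Common-circle methods [9] also rest on single scattering. The manifold approach of [10] is argued to extend to multiple scattering, but is not a uniqueness theorem for the potential.

#### Growth Methods in Inverse Scattering

Kusiak and Sylvester [12] locate a scatterer from the decay of its far-field coefficients, and (D1) is a condition of their type. The plurisubharmonic study of growth in families of entire functions goes back to Lelong [13]. Our corner estimate follows the ideas of [14, 15]. Maretzke [16] separates a hologram from its twin by orders of growth, an idea that we adapt in Proposition 3. The new step here is to use the growth rate as a view-independent frame and to make it rigid by complexifying the unknown poses.

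## SUPPLEMENTARY MATERIALS

We choose the unit of length so that $k=1$.

### Theoretical Recovery Guarantee

**Theorem 1.** *Let $V,W$ be potentials, and let $\varphi=(g,P,d)$ and $\varphi'=(g',P',d')$ be random imaging parameters. Assume that*

1. *$V$ is nondegenerate;*
2. *the viewing directions of $\varphi$ and $\varphi'$ have densities on $S^2$;*
3. *both experiments follow (4), with the same $k$, $\kappa$, and $\Omega$.*

*Then the following hold.*

*(i) Unless $W=\gamma V$ for a motion $\gamma$, the laws of $I_{V,\varphi}$ and $I_{W,\varphi'}$ on $C(\overline\Omega)$ are mutually singular.*

*(ii) If the two records have the same law, then $W=\gamma V$ for a motion $\gamma$, and $(gV,P,d)$ has the same law as $(g'W,P',d')$.*

*Proof.* We use Proposition 3 and Theorem 6, which are proved below. Let $N\subset S^2$ be the null set that Theorem 6 gives for $(A_V,A_W)$. Add to it the set of $\theta$ with $A_V(\cdot,\theta)=0$, which is null because $A_V$ is analytic and nonzero. Let $\Phi$ be the set of parameters whose viewing direction is not in $N$. It has probability one under both laws.

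Suppose that $\varphi,\varphi'\in\Phi$ and $I_{V,\varphi}=I_{W,\varphi'}$. Proposition 3 gives $P=P'$, $d=d'$, and $A_{gV}(\cdot,e)=A_{g'W}(\cdot,e)$. By (3),

$$A_V(\cdot,\theta)=(g^{-1}g'A_W)(\cdot,\theta),\qquad\theta=Q^{-1}e.$$

Neither $\theta$ nor $(Q^{-1}Q')^{-1}\theta=Q'^{-1}e$ lies in $N$. Theorem 6 and (6) therefore yield $V=g^{-1}g'W$. Thus, on $\Phi\times\Phi$,

$$I_{V,\varphi}=I_{W,\varphi'}\quad\Longrightarrow\quad(gV,P,d)=(g'W,P',d'). \tag{7}$$

For (i), take a $\sigma$-compact subset of $\Phi$ that has probability one under both laws. Its images under the continuous maps $\varphi\mapsto I_{V,\varphi}$ and $\varphi\mapsto I_{W,\varphi}$ are $\sigma$-compact and carry the two laws. They are disjoint by (7).

For (ii), recall that the law of a Poisson process with random intensity determines the law of that intensity [17, Ch. 13]. Hence, the two noiseless images have the same law. Draw an image from this law, and then draw $\varphi$ and $\varphi'$ from their conditional laws given the image. Under this coupling, (7) applies almost surely. ∎

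**Corollary 2.** *Let $\mathcal V$ be an $L^2$-compact set of uniformly bounded potentials supported in one ball. Let $\mathcal P$ be a weakly compact set of laws of $\varphi$, each with a viewing density. Draw $n$ independent records from $(V,p)\in\mathcal V\times\mathcal P$, with $V$ nondegenerate. Let $(V_n,p_n)\in\mathcal V\times\mathcal P$ minimize the distance between the simulated and empirical laws, in any metric for weak convergence. Then $\inf_\gamma\|V_n-\gamma V\|_{L^2}\to0$ almost surely.*

*Proof.* The map $W\mapsto GW$ is continuous from $L^2$ to the Hilbert–Schmidt operators. By (1), (2), and (4), the law of the record is therefore continuous on $\mathcal V\times\mathcal P$. Almost surely, the empirical law converges weakly to the true law. By minimality, so does the law simulated from $(V_n,p_n)$. Every limit point of $(V_n,p_n)$ thus produces the true law, and Theorem 1 applies to it. ∎

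### From One Image to One Scattered Wave

#### Notations and Preliminaries

Let $\mathcal N=\{\zeta\in\mathbb C^3\setminus\{0\}:\zeta\cdot\zeta=0\}$ be the null cone, a connected complex surface. For a positively oriented orthonormal frame $(m,n,\nu)$, the vector $\zeta=m+in$ is null, and

$$\{\nu+s\zeta:s\in\mathbb C\}\subset\Sigma. \tag{8}$$

The map $\nu\mapsto\mathbb C\zeta$ is a bijection from $S^2$ onto the set of null lines.

We use Borel's theorem [18, Ch. 1] in the following form. Suppose that $\sum_jF_je^{p_j}\equiv0$ on $\mathbb C$, where the $F_j$ are entire of exponential type and the $p_j$ are polynomials whose pairwise differences have degree at least two. Then every $F_j$ is zero.

#### Recovery of the Phase

**Proposition 3.** *Let $a,a'$ be holomorphic on $\Sigma$ and bounded by $Ce^{\rho|\omega|}$. Let $I,I'$ be given by (4) from $(a,P,d)$ and $(a',P',d')$. If $I=I'$ on $\Omega$, then $d=d'$ and $a=a'$. If also $a\neq0$, then $P=P'$.*

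*Proof.* Both images are real-analytic, so they agree on $\mathbb R^2$. Their limits at infinity give $d=d'$.

*(Removing the quadratic term).* Put $f^*(\xi)=\overline{f(-\xi)}$. Then $I/d-1$ is the Fourier integral of $1_D(f+f^*)+J$, where

$$J(\xi)=\int_{D\cap(D+\xi)}f(\eta)\overline{f(\eta-\xi)}\,\mathrm d\eta .$$

We claim that $J$ is real-analytic on $0<|\xi|<2\kappa$. Write $\xi=2\delta v$ with $|v|=1$, and set $w=\sqrt{\kappa^2-\delta^2}$. The domain of integration is parametrized by

$$\eta=\delta v+\sigma\big(\sqrt{\kappa^2-w^2\tau^2}-\delta\big)v+w\tau\,v^\perp,\qquad(\sigma,\tau)\in[-1,1]^2 .$$

The radicand is at least $\delta^2>0$, so this map and its Jacobian are analytic in $(\xi,\sigma,\tau)$. Since $f$ is analytic near $\overline D$, the claim follows.

The equality $I=I'$ gives $J=J'$ on $\kappa<|\xi|<2\kappa$, hence on the whole punctured disc. Subtracting, we get $f+f^*=f'+f'^*$ on $D$.

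*(Removing the twin).* Let $a^*(\omega)=\overline{a(-\bar\omega_1,-\bar\omega_2,\bar\omega_3)}$, and let $\bar P$ have the conjugate coefficients of $P$. Since $P$ is even, the last identity continues analytically to

$$e^{P}a-e^{\bar P}a^*-e^{P'}a'+e^{\bar P'}a'^*=0\quad\text{on }\Sigma, \tag{9}$$

with the polynomials evaluated at $(\omega_1,\omega_2)$. Because $c,c'>0$, neither $P$ nor $P'$ equals $\bar P$ or $\bar P'$.

Any nonzero difference of these four polynomials has degree two or four. Its top homogeneous part vanishes at $(\zeta_1,\zeta_2)$ for only finitely many null lines. For all but finitely many $\nu$, it therefore keeps its degree on the line (8). Group equal exponents in (9), apply Borel's theorem on that line, and set $s=0$. If $P=P'$, we obtain $a(\nu)=a'(\nu)$. Otherwise, we obtain $a(\nu)=a'(\nu)=0$. Continuity completes the proof. ∎

### Recovery of the Amplitude From Unknown Poses

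#### The Growth Signature

For an amplitude $A$, a null vector $\zeta$, and $\theta\in\Sigma$, define

$$H_A(\zeta)=\limsup_{\substack{s\to+\infty\\ \omega/s\to\zeta}}\frac1s\log\max_{\theta_1\in S^2}|A(\omega,\theta_1)|,\qquad h_A(\zeta,\theta)=\limsup_{\substack{s\to+\infty\\ \omega/s\to\zeta,\ \theta_1\to\theta}}\frac1s\log|A(\omega,\theta_1)|.$$

Here $\omega\in\Sigma$, and in the second limit $\theta_1\in\Sigma$. Both quantities are at most $\rho|\zeta|$.

**Lemma 4.** *Condition (D1) holds at $x_0$ if and only if $H_A(\zeta)\le x_0\cdot\operatorname{Im}\zeta$ for all $\zeta\in\mathcal N$. If $A\ne0$, it holds at no more than one center.*

*Proof.* We may take $x_0=0$. As $|\omega|\to\infty$ in $\Sigma$, all limit points of $\omega/|\omega|$ are null. Hence, $H_A\le0$ is equivalent to

$$\max_{\theta\in S^2}|A(\omega,\theta)|\le C_\varepsilon e^{\varepsilon|\omega|}\quad\text{on }\Sigma,\text{ for every }\varepsilon>0. \tag{10}$$

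Write $a=A(\cdot,\theta)$. The reproducing kernel of $\Pi_\ell$ is $\frac{2\ell+1}{4\pi}L_\ell(\omega\cdot\nu)$, where $L_\ell$ is the Legendre polynomial. Laplace's integral gives $|L_\ell(\omega\cdot\nu)|\le(3|\omega|)^\ell$ for $\omega\in\Sigma$ and $\nu\in S^2$. Summing over $\ell$ shows that (D1) implies (10).

Conversely, assume (10). The rotation by the angle $iy$, $y>0$, about a real axis has norm $e^y$. Composing $a$ with it multiplies one of the two coefficients of degree $\ell$ and order $\pm\ell$ about that axis by $e^{\ell y}$. That coefficient is thus at most $C'_\varepsilon\exp(\varepsilon e^y-\ell y)$. By Schur orthogonality, its mean square over all axes is $\|\Pi_\ell a\|^2/(2\ell+1)$. The choice $e^y=\ell/\varepsilon$ gives (D1).

Finally, suppose that (D1) holds at $0$ and at $x_1\ne0$. On the line (8), both $F(s)=A(\nu+s\zeta,\theta)$ and $F(s)e^{is\zeta\cdot x_1}$ have exponential type zero. If $\nu$ is not parallel to $x_1$, then $\zeta\cdot x_1\neq0$, so $F$ decays exponentially along a ray. An entire function of type zero with this property vanishes, by Phragmén–Lindelöf. Hence, $A=0$. ∎

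**Lemma 5.** *Let $A\neq0$ be an amplitude. Then $h_A(\zeta,\theta)=h_A(\zeta)$ does not depend on $\theta$. It is upper semicontinuous, finite almost everywhere, and satisfies $H_A\le h_A$.*

*Proof.* Fix a null vector $\eta$. The map

$$\omega_s(\zeta)=s\zeta+\frac{\eta}{2s\,\eta\cdot\zeta}$$

is a biholomorphism from $\{\zeta\in\mathcal N:\eta\cdot\zeta\ne0\}$ onto $\{\omega\in\Sigma:\eta\cdot\omega\neq0\}$. Its inverse is $\omega\mapsto\omega/s-\eta/(2s\,\eta\cdot\omega)$.

The functions $v_s(\zeta,\theta)=s^{-1}\log|A(\omega_s(\zeta),\theta)|$, $s\ge1$, are plurisubharmonic and locally uniformly bounded above. In this chart, $h_A$ is the decreasing limit, as $S\to\infty$, of the upper semicontinuous regularizations of $\sup_{s\ge S}v_s$. The charts cover $\mathcal N$, so $h_A$ is plurisubharmonic on $\mathcal N\times\Sigma$ or identically $-\infty$ [19, §2.9]. In the latter case, $A(\cdot,\theta)$ tends to zero at infinity on every line (8), which forces $A=0$.

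Now fix $\zeta$. On any complex line contained in $\Sigma$, the function $h_A(\zeta,\cdot)$ is subharmonic or identically $-\infty$. It is bounded above by $\rho|\zeta|$, so it is constant there by Liouville's theorem.

Through each point of $\Sigma$ pass two such lines, which have independent directions and vary holomorphically. Moving along one family and then the other reaches a neighborhood of the point. Thus, $h_A(\zeta,\cdot)$ is locally constant, hence constant. The inequality $H_A\le h_A$ follows from the compactness of $S^2$. ∎

#### Rigidity of the Poses

**Theorem 6.** *Let $A,B$ be amplitudes, with $A$ nondegenerate. There is a Borel null set $N\subset S^2$ such that, for every motion $g=(Q,t)$ and every $\theta\in S^2$ with $\theta\notin N$ and $Q^{-1}\theta\notin N$,*

$$A(\cdot,\theta)=(gB)(\cdot,\theta)\quad\Longrightarrow\quad A=gB.$$

*Proof.* We proceed in four steps.

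*Step 1: An analytic family of alignments.* Let $\mathcal Z$ be the set of pairs $(\theta,g)$ for which the implication fails. Inside the open set $\{A\ne gB\}$, it is the zero set of the real-analytic function $\|A(\cdot,\theta)-(gB)(\cdot,\theta)\|^2_{L^2(S^2)}$. It is therefore a countable union of analytic submanifolds [20].

Let $N$ consist of the critical values of the maps $(\theta,g)\mapsto\theta$ and $(\theta,g)\mapsto Q^{-1}\theta$ on these submanifolds. It is $\sigma$-compact, and null by Sard's theorem.

Suppose that $(\theta_0,g_0)\in\mathcal Z$ and that both of its directions avoid $N$. Both maps are then submersions at this point. Their kernels have codimension two, so they have a common complement. Choose an analytic surface in $\mathcal Z$ tangent to that complement. Locally, it is the graph of an analytic map $\theta\mapsto g_\theta=(Q_\theta,t_\theta)$ on a disc $U\ni\theta_0$ of $S^2$, and $\theta\mapsto Q_\theta^{-1}\theta$ is a diffeomorphism onto its image. We have

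$$A(\omega,\theta)=e^{-i(\omega-\theta)\cdot t_\theta}B(Q_\theta^{-1}\omega,Q_\theta^{-1}\theta). \tag{11}$$

We will show that $A=g_0B$, which contradicts $(\theta_0,g_0)\in\mathcal Z$.

*Step 2: Complex views.* The map $\theta\mapsto g_\theta$ extends holomorphically to a connected neighborhood $U_{\mathbb C}\subset\Sigma$ of $\theta_0$, with values in $SO(3,\mathbb C)\ltimes\mathbb C^3$. We shrink the neighborhoods so that $U\subset U_{\mathbb C}$ and $\theta\mapsto Q_\theta^{-1}\theta$ is biholomorphic on $U_{\mathbb C}$. Identity (11) persists on $\Sigma\times U_{\mathbb C}$. In particular, $B\ne0$.

Complex motions $\gamma=(Q,t)$ act on functions on $\mathcal N$ by

$$(\gamma h)(\zeta)=\operatorname{Im}(\zeta\cdot t)+h(Q^{-1}\zeta).$$

The change of variables in (11) matches the sequences that define $h_A(\zeta,\theta)$ with those that define $h_B(Q_\theta^{-1}\zeta,Q_\theta^{-1}\theta)$. By Lemma 5,

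$$h_A=g_\theta h_B\qquad\text{for every }\theta\in U_{\mathbb C}. \tag{12}$$

The stabilizer of $h_A$ is closed. Indeed, if $\gamma_j\to\gamma$ and $\gamma_jh_A=h_A$, then upper semicontinuity gives $h_A\le\gamma h_A$. The same argument for the inverses gives the opposite inequality.

The stabilizer is thus a real Lie group, with Lie algebra $\mathfrak s$. Let $\mathfrak k$ be the set of *real* infinitesimal motions $X$ such that $X\in\mathfrak s$ and $iX\in\mathfrak s$. It is a Lie subalgebra.

By (12), $g_{\theta_1}g_\theta^{-1}$ stabilizes $h_A$ for all $\theta,\theta_1\in U_{\mathbb C}$. At a real $\theta$, differentiate in $\theta_1$ along a real tangent vector $v$ and along $iv$. By holomorphy,

$$\mathrm dg_\theta(v)\,g_\theta^{-1}\in\mathfrak k\qquad(\theta\in U). \tag{13}$$

*Step 3: The possible symmetries.* A real translation $t$ that stabilizes $h_A$ satisfies $t\cdot\operatorname{Im}\zeta=0$ for almost every $\zeta$, so it is zero.

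Let $X(x)=w\times x+w'$ belong to $\mathfrak k$. If $w=0$, then $w'=0$ by the preceding remark. If $w\ne0$, then $\exp(2\pi X/|w|)$ is a translation, and its vanishing gives $w\cdot w'=0$. So $\mathfrak k$ consists of pure rotations and embeds in $\mathfrak{so}(3)$. Its dimension is $0$, $1$, or $3$.

In dimension three, $w'$ is a linear function of $w$ that is orthogonal to $w$. Hence, $w'=-w\times x_0$ for some $x_0$, and $\mathfrak k$ consists of the rotations about $x_0$.

In every case, we may choose coordinates so that $\mathfrak k$ generates a group $K$ of rotations about the origin. This group is trivial, the group of rotations about the vertical axis, or $SO(3)$. By (13), $g_\theta\in Kg_0$ on $U$. After replacing $B$ by $g_0B$, identity (11) reads

$$A(\omega,\theta)=B(R_\theta\omega,R_\theta\theta),\qquad R_\theta\in K,\quad R_{\theta_0}=\mathrm{Id}, \tag{14}$$

and $\theta\mapsto R_\theta\theta$ is a local diffeomorphism.

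It now suffices to prove that $R_\theta$ is constant or that $B$ is $K$-invariant. Either gives $A=B$ on $S^2\times U$, hence everywhere. If $K$ is trivial, there is nothing to prove.

*Step 4: Reciprocity.* By (5), both $A(-p,q)$ and $b(p,q)=B(-p,q)$ are symmetric in $(p,q)$. Thus, (14) yields

$$b(R_pp,R_pq)=b(R_qp,R_qq),\qquad p,q\in U. \tag{15}$$

*(When $K$ is a circle).* Let $\alpha(q)$ be the angle of $R_q$. Away from the poles, use spherical coordinates $q=(\vartheta,\psi)$ and $p=q+\delta$, where $\psi$ is the azimuth. Put $F(\vartheta,\psi;\delta)=b(q+\delta,q)$. Then (15) becomes

$$F(\vartheta,\psi+\alpha(q+\delta);\delta)=F(\vartheta,\psi+\alpha(q);\delta). \tag{16}$$

If $\partial_\psi F\equiv0$, then $B$ is $K$-invariant. Otherwise, let $F_j(\vartheta,\psi;\delta)$ be the first homogeneous term, in the Taylor series of $\partial_\psi F$ in $\delta$, that is not identically zero. The terms of degree $j+1$ in the difference of the two sides of (16) give

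$$\mathrm d\alpha_q(\delta)\,F_j(R_qq;\delta)=0$$

as a polynomial in $\delta$. If $\alpha$ were not constant, then $F_j(R_qq;\cdot)$ would vanish for an open set of $q$, hence for an open set of points $R_qq$. Analyticity would give $F_j\equiv0$, a contradiction. So $R_q$ is constant.

*(When $K=SO(3)$).* Here, $h_A$ is invariant under $SO(3,\mathbb C)$. Complex rotations about $\nu$ multiply the vector $\zeta$ of (8) by any nonzero complex number $\lambda$. Thus, $h_A(\zeta)=h_A(\lambda\zeta)\le\rho|\lambda||\zeta|$ for every null $\zeta$. Letting $\lambda\to0$ gives $H_A\le h_A\le0$.

By Lemma 4, (D1) holds at the origin. Since $A$ is nondegenerate, (D2) fails there. Let $\beta(q)=b(q,q)$. By (14), $A(-q,q)=\beta(R_qq)$, so $\mathrm d\beta$ is injective at $R_qq$ for a dense set of $q\in U$.

Differentiate (15) with respect to $p$ at $p=q$, in local coordinates on $U$. The terms that do not involve a derivative of $R$ cancel. What remains is $\mathrm d\beta\big((\partial_jR)q\big)=0$. Therefore,

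$$(\partial_jR)\,q=0\quad\text{on }U,\qquad j=1,2. \tag{17}$$

The matrix $R^{-1}\partial_jR$ is skew-symmetric and annihilates $q$, so it acts as $x\mapsto\lambda_j\,q\times x$. Cross-differentiating (17) gives $(\partial_1R)\,\partial_2q=(\partial_2R)\,\partial_1q$, that is,

$$\lambda_1\,q\times\partial_2q=\lambda_2\,q\times\partial_1q .$$

The two cross products are linearly independent. Hence, $\lambda_1=\lambda_2=0$ and $R_q$ is constant. ∎

### Nondegenerate Molecules

**Theorem 7.**

*(a) Every nonzero finite linear combination of the shifts, on a cubic grid, of a tensor-product B-spline of degree $r\ge0$ is nondegenerate. Voxels correspond to $r=0$.*

*(b) Every potential that is supported in finitely many pairwise disjoint closed balls, and is nonzero in at least two of them, is nondegenerate.*

*(c) Let $\mathcal V$ be a finite-dimensional real vector space of potentials. If some element of $\mathcal V$ is nondegenerate or has a nondegenerate Born amplitude, then almost every element of $\mathcal V$ is nondegenerate.*

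*Proof of (a).* Align the axes with the grid. In (8), choose $n$ with rationally independent coordinates. Then $n\cdot x$ attains its maximum on the support of $V$ at a single point $x_+$, which is a corner of exactly one active basis function. Near $x_+$, the potential equals $c_0\prod_j|x_j-x_{+,j}|^r$ on one octant, with $c_0\ne0$, and vanishes elsewhere.

We first show that $u(x_+,\theta)\ne0$ for some real $\theta$. By (1), there is an $L^2$ function $\mu$, supported in the support of $V$ and independent of $\theta$, such that

$$u(x_+,\theta)=e^{i\theta\cdot x_+}-\int\mu(y)e^{i\theta\cdot y}\,\mathrm dy.$$

Take $\theta=\nu-s\zeta$ with $s\to+\infty$. Dominated convergence gives $e^{-i\theta\cdot x_+}u(x_+,\theta)\to1$. So $u(x_+,\cdot)$ is not identically zero on $\Sigma$, hence not on $S^2$.

Fix such a real $\theta$ and put $\omega=\nu+s\zeta$ in (2), so that $|e^{-i\omega\cdot x}|=e^{s\,n\cdot x}$. The region away from $x_+$ contributes an exponentially smaller term. Near $x_+$, the continuity of $u$ and integration over the octant give

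$$|A_V(\omega,\theta)|=e^{s\,n\cdot x_+}\Big(\frac{|c_0\,u(x_+,\theta)|\,(r!)^3}{4\pi\prod_j|\omega_j|^{r+1}}+o(s^{-3r-3})\Big).$$

Thus, $H_{A_V}(\zeta)\ge n\cdot x_+$. Likewise, $H_{A_V}(-\zeta)\ge-n\cdot x_-$, where $x_-$ minimizes $n\cdot x$ on the support. It follows that

$$H_{A_V}(\zeta)+H_{A_V}(-\zeta)>0. \tag{18}$$

By Lemma 4, (D1) fails at every center. ∎

*Proof of (b).* Suppose that (D1) holds at $x_0$, which we take as the origin. For large $|x|$, the scattered wave is the series [7]

$$\sum_\ell i^{\ell+1}h^{(1)}_\ell(|x|)\,\big(\Pi_\ell A_V(\cdot,\theta)\big)(x/|x|).$$

On compact subsets of $(0,\infty)$, the spherical Hankel functions satisfy $|h^{(1)}_\ell|\le C^{\ell+1}\ell!$. By (D1), the series defines a Helmholtz solution on $\mathbb R^3\setminus\{0\}$. Since the exterior of the balls is connected, this solution agrees with the scattered wave there, away from the origin.

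Choose one of the balls, $E$, such that $0\notin E$ and $V_E=1_EV\ne0$. Subtract from the series the waves radiated by the other balls. The result continues the outgoing wave $-G(V_Eu)$ across $E$. An entire outgoing solution vanishes, so its far field is zero:

$$\int V_E(x)e^{-i\omega\cdot x}u(x,\theta)\,\mathrm dx=0\qquad\text{for all }\omega,\theta\in S^2. \tag{19}$$

Fix $\omega$, and let $w$ be the outgoing solution of $(-\Delta-1+V)w=V_Ee^{-i\omega\cdot x}$. By the symmetry of $G$, its far field in the direction $-\theta$ is the integral (19) divided by $4\pi$. Rellich's lemma and analyticity give $w=0$ outside the balls.

Consequently, $e^{-i\omega\cdot x}-1_Ew$ is the total wave for the potential $V_E$ alone, and its scattered part has compact support. As $\omega$ is arbitrary, $A_{V_E}=0$. By (6), $V_E=0$, which is a contradiction. ∎

*Proof of (c).* We first prove a general statement. Let $A^z$, $z\in\mathbb C^p$, be an entire family of amplitudes that satisfy (5) with one $\rho$ and with $C$ locally bounded in $z$. If $A^{z_0}$ is nondegenerate for one real $z_0$, then $A^z$ is nondegenerate for almost every real $z$.

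Write $H^z=H_{A^z}$, and fix $\zeta$ with $H^{z_0}(\zeta)>-\infty$. Choose $(s_j,\omega_j,\theta_j)$ along which $H^{z_0}(\zeta)$ is attained, and put

$$v(z)=\limsup_j s_j^{-1}\log|A^z(\omega_j,\theta_j)|\le\rho|\zeta|.$$

Restrict $v$ to the complexification of a real line through $z_0$. There it is the upper limit of a sequence of subharmonic functions that is locally bounded above. By the Brelot–Cartan theorem [21, §3.4], its upper regularization is subharmonic and equals $v$ outside a polar set. This regularization is bounded above, hence constant, and it is at least $v(z_0)$.

Polar sets have zero length. Integrating over the lines through $z_0$, we get

$$H^z(\zeta)\ge v(z)\ge H^{z_0}(\zeta)\qquad\text{for almost every real }z. \tag{20}$$

Choose countably many $\zeta$ such that the pairs $(\zeta,H^{z_0}(\zeta))$ are dense in the finite part of the graph of $H^{z_0}$. Discard the null set of $z$ on which (20) fails for one of them.

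Suppose that a remaining $A^z$ satisfies (D1) at some $x_0$. By Lemma 4 and (20), so does $A^{z_0}$. Since $A^{z_0}$ has at most one such center, $x_0$ does not depend on $z$. Condition (D2) fails for $A^{z_0}$ at $x_0$, so the Jacobian of its recentered backscattering map is nonzero at some $\theta$. This Jacobian is real-analytic in $z$, hence nonzero for almost every $z$. The general statement follows.

We now let $z=(\lambda,V)$ range over the complexification of $\mathbb R\times\mathcal V$, and take

$$A^z=\lambda^{-1}{\det}_2(\mathrm{Id}+\lambda GV)\,A_{\lambda V}.$$

The operator $GV$ is Hilbert–Schmidt, and the product of the regularized determinant with $(\mathrm{Id}+\lambda GV)^{-1}$ is entire [22, Ch. 9]. By (2), this family has the required properties. At $\lambda=0$, it gives the Born amplitude of $V$. At real $z$ with $\lambda\ne0$, it gives a nonzero multiple of $A_{\lambda V}$.

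Either hypothesis thus supplies a point $z_0$. Hence, $\lambda V$ is nondegenerate for almost every $(\lambda,V)$, and Fubini's theorem concludes the proof. ∎

Two standard models satisfy the hypothesis of (c).

*Overlapping atoms.* Let $V=\sum_jv_j(|x-x_j|)$ be a finite sum of radial potentials with distinct centers. Suppose that at least two of their integrals $q_j$ are nonzero. Since $e^{-is\zeta\cdot x}$ is harmonic, the mean-value property shows that the Born amplitude at $(\nu+s\zeta,\nu)$ equals

$$-\frac1{4\pi}\sum_jq_je^{-is\zeta\cdot x_j}.$$

Choose $n$ so that the numbers $n\cdot x_j$ are distinct. Then (18) holds for the Born amplitude. Hence, $\lambda V$ is nondegenerate for almost every real $\lambda$.

*Finitely many spherical harmonics.* Let $V=x_3v_1(|x|)+x_1x_2v_2(|x|)$. Then

$$\hat V(\xi)=i\xi_3F_1(\xi\cdot\xi)+\xi_1\xi_2F_2(\xi\cdot\xi),$$

where $F_1,F_2$ are real entire functions of order at most $1/2$. Assume that $F_1(4)F_2(4)\ne0$. Since $(\omega-\theta)\cdot(\omega-\theta)=2-2\,\omega\cdot\theta$, the Born amplitude satisfies (10). By Lemma 4, the origin is the only center at which (D1) holds.

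At the origin, the backscattering amplitude is proportional to $4\theta_1\theta_2F_2(4)-2i\theta_3F_1(4)$, so (D2) fails. Theorem 1 therefore applies to almost every element of any finite-dimensional space of potentials that contains such a $V$.
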